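# Closed-Form Solutions of Linear and Convex Quadratic Semidefinite Programs with Large Rank Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a linear or convex quadratic semidefinite program can be solved, for all right-hand sides and linear costs, by finitely many arithmetic operations, radicals, and eigenvalue problems. Let $k$ be the difference between the largest and the smallest rank that the solution takes on open sets of data. For $k\ge 343$ we prove: (1) either block elimination reduces the program to taking the positive part of one shifted symmetric matrix, or eigenvalue problems of order at least $2^{k^{1/3}}/(16k^{1/3})$ are needed; (2) a program with a linear objective is always of the second kind. We also treat (3) best approximation by matrices with prescribed signs on three subspaces that meet pairwise in $\{0\}$.

## 1. INTRODUCTION

Wolkowicz [15] studied paired linear programs over convex cones. He also proposed a formula, built from eigenvalue decompositions, for the nearest symmetric matrix with prescribed signs on three subspaces. The model for such formulas is that the positive semidefinite (psd) matrix nearest to $B$ is its positive part $B_+$ [8]. In this paper we ask which other semidefinite programs have such a formula.

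We fix the constraint matrices and the quadratic part of the objective, and take the right-hand side and the linear cost as input. The *rank spread* $k$ measures how much the rank of the solution varies with the input. We obtain three results:

1. If $k\ge343$, the program is either the formula $B_+$ in disguise or needs eigenvalue problems of order exponential in $k^{1/3}$ (Theorem 2.1). No genericity is assumed.
2. Under the same hypothesis, every program with a linear objective obeys this lower bound. For large $n$ this includes the max-cut relaxation (Corollary 4.1).
3. Suppose the three subspaces of [15] meet pairwise in $\{0\}$, and the two that carry inequalities have dimension at least $m\ge5$. Then either an explicit spectral formula holds, or the order needed is exponential in $m$ (Theorem 5.1).

Galois groups were used as obstructions in optimization by Bajaj [2], and recently for a convex problem of fixed size in [9]. The algebraic degree of a semidefinite program with generic coefficients was found in [12]. A large degree does not exclude a spectral formula, as Duff [5] shows for low rank approximation. He introduced the *Galois width*, of which our measure is a variant, and posed its determination for general inner products as a challenge. For known formulas, and for problems where none has been found, see [6, 13].

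## 2. PRELIMINARIES

Let $S^n$ be the real symmetric matrices with the trace inner product, and let $S(V)$ consist of those with range in $V$. We write $u\circ v=uv^t+vu^t$. Consider

$$\text{(P)}\qquad \min\{\tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},$$

where $\mathcal A$ is linear and $\mathcal Q$ is self-adjoint and psd. The *data* are $(b,C)$. Set

$$\mathcal L=\{(X,\mathcal QX+D):X\in\ker\mathcal A,\ D\in\operatorname{range}\mathcal A^*\}.$$

If $\mathcal AX_0=b$ and $Z_0=\mathcal QX_0+C$, the optimality conditions of (P) and its dual are

$$(X,Z)\in(X_0,Z_0)+\mathcal L,\qquad X\succeq0,\quad Z\succeq0,\quad XZ=0.\tag{2.1}$$

Every pair $(X_0,Z_0)$ arises from some data. The space $\mathcal L$ has dimension $n(n+1)/2$, and its elements satisfy

$$\langle X,Z'\rangle=\langle X',Z\rangle,\qquad \langle X,Z\rangle\ge0.\tag{2.2}$$

If $\langle X,Z\rangle=0$, then $X\in\ker\mathcal A\cap\ker\mathcal Q$ and $Z\in\operatorname{range}\mathcal A^*$. Every subspace of this dimension that satisfies (2.2) comes from some $\mathcal A$ and $\mathcal Q$. We may therefore interchange the roles of $X$ and $Z$.

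Let $r_+$ be the largest dimension of a subspace $V$, and $r_-$ the smallest dimension of a subspace $U$, for which, respectively,

$$S(V)\cap\ker\mathcal A\cap\ker\mathcal Q=\{0\},\qquad S(U^\perp)\cap\operatorname{range}\mathcal A^*=\{0\}.\tag{2.3}$$

These are the nondegeneracy conditions of [1], and both are Zariski open. The *rank spread* is $k=r_+-r_-$. Remark 4.1 shows that $r_-,\dots,r_+$ are the ranks which the solution takes on open sets of data.

For a field $F\subset\mathbb C$, let $F^{[d]}$ be its closure under radicals and under roots of polynomials of degree at most $d$. A map $f$ has a *closed form of order $d$* if there is a countable field $F$ such that the coordinates of $f(y)$ lie in $F(y)^{[d]}$ for every $y$. We denote the least such $d$ by $\omega(f)$.

This covers every terminating procedure that uses fixed constants, arithmetic, comparisons, radicals, and eigenvalue or singular value decompositions of order at most $d$. The number of steps is not restricted. We write $\omega(\mathrm P)$ for the order of the map $(b,C)\mapsto X$, defined on the data for which (2.1) has exactly one solution.

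Call (P) *spectral* if, after a change of basis $(X,Z)\mapsto(gXg^t,g^{-t}Zg^{-1})$ and a partition into three possibly empty blocks, $\mathcal L$ contains all pairs

$$\left(\begin{bmatrix}*&*&0\\ *&Y&0\\0&0&0\end{bmatrix},\ \begin{bmatrix}0&0&0\\0&Y&*\\0&*&*\end{bmatrix}\right),\qquad \operatorname{tr}Y=0.\tag{2.4}$$

In this case (2.3) shows that $k$ is at most the order of the middle block. Finally, put

$$\nu(m)=\binom m{\lfloor (m-1)/2\rfloor}\ge\frac{2^m}{2(m+1)}.$$

Our main result is proved in Section 4.

**THEOREM 2.1.**

(a) *If* (P) *is spectral, then $\omega(\mathrm P)\le n$.*

(b) *If* (P) *is not spectral and $k\ge343$, then*

$$\omega(\mathrm P)\ge\nu(\lfloor k^{1/3}\rfloor-2)\ge \frac{2^{k^{1/3}}}{16\,k^{1/3}}.\tag{2.5}$$

We will need two lemmas.

**LEMMA 2.1.** *If $f$ is semialgebraic and $g(y)=\lim_{t\downarrow0}f(y,t)$ exists, then $\omega(g)\le\omega(f)$.*

*Proof.* Let $d=\omega(f)$. Enlarge $F$ to contain $y$, the roots of unity, and the coefficients that define $f$. A coordinate $\phi(t)$ of $f(y,t)$ is a Puiseux series, algebraic over $F(t)$. Hence $F(t,\phi)$ has a place that fixes $F$ and sends $t$ to $0$ and $\phi$ to its limit.

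For a small $t_0$ transcendental over $F$, this field is isomorphic to $F(t_0,\phi(t_0))$. The latter lies in a tower over $F(t_0)$ whose steps are cyclic or have degree at most $d$. Extend the place to this tower. The residue fields form a tower over $F$ with steps of the same two kinds, and cyclic steps are radical. ∎

Define

$$Q_{W,\tau}Y=WYW+\tau\operatorname{tr}(WY)\,W.$$

A positive definite operator is *round* if it equals $Q_{W,\tau}$ for some $W\succ0$. Its *compression* to a subspace $G$ is the restriction of its quadratic form to $S(G)$.

**LEMMA 2.2.**

(a) *In order at least two, $Q_{W,\tau}$ determines $W\succ0$ and $\tau>-1$.*

(b) *Let $j\ge3$, and let $\Sigma$ be self-adjoint. Suppose that its compressions to a dense set of $j$-dimensional subspaces $G$ have the form $Q_{W_G,\tau_G}$, with $W_G\succ0$ and $\tau_G>-1$. Then $\Sigma=Q_{W,\tau}$, where $W\succeq0$ compresses to each $W_G$.*

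(c) *Let $A$ and $B$ be nonsingular of order at least five. If $\operatorname{tr}(YAY'A^t)=\operatorname{tr}(YBY'B^t)$ for all traceless symmetric $Y,Y'$, then $A=\pm B$.*

*Proof.* (a), (b): Put $q(u)=\langle uu^t,\Sigma uu^t\rangle^{1/2}$. On $G$ this is the quadratic form $\sqrt{1+\tau_G}\,u^tW_Gu$. By density $q$ satisfies the parallelogram law, so it is a psd quadratic form. For independent $u,v\in G$,

$$\frac{\langle uu^t,\Sigma vv^t\rangle-q(u)q(v)}{q(u,v)^2-q(u)q(v)}=\frac1{1+\tau_G}.$$

This proves (a). Since $j\ge3$, the rational function on the left does not depend on $v$. By symmetry it is constant. Matrices of rank one span, so (b) follows.

(c): Take $Y'=u\circ v$ with $u\perp v$. Then $AY'A^t-BY'B^t$ is a scalar matrix of rank at most four, so it is zero. Thus $B^{-1}A$ preserves every plane. It is therefore scalar, and the scalar is $\pm1$. ∎

## 3. THE LOCAL MODEL

Near a solution at which strict complementarity fails, (P) will reduce to the map

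$$\Pi_Q(B)=\operatorname{argmin}\{\tfrac12\langle X,QX\rangle-\langle B,X\rangle:X\succeq0\},$$

where $Q$ is positive definite on $S^m$. We first suppose that $Q$ is *sign invariant*, i.e., unchanged when basis vectors are replaced by their negatives. Then

$$(QX)_{ij}=w_{ij}X_{ij}\quad(i\ne j),\qquad (QX)_{ii}=\sum_l a_{il}X_{ll},$$

with $w_{ij}>0$ and $a\succ0$. View $a$ as the Gram matrix of vectors $v_1,\dots,v_m$. For an index set $J$, let $a^J$ be the Gram matrix of the components of the other vectors orthogonal to $\{v_l:l\in J\}$. For $i,j\notin J$, set

$$\kappa_{ij}^J=(w_{ij}+a^J_{ij})/\sqrt{a^J_{ii}a^J_{jj}}>-1 .$$

If such a $Q$ is round, then $W$ is diagonal by Lemma 2.2(a), and so every $\kappa_{ij}^\emptyset=1$.

**THEOREM 3.1.** *If $m\ge5$ and $Q$ is sign invariant but not round, then $\omega(\Pi_Q)\ge\nu(m)$.*

*Proof.* (a) *The choice of a rank.* Let $s=\lfloor(m-1)/2\rfloor-1$, and suppose that $\kappa^J_{ij}=1$ whenever $|J|\in\{s,s+1\}$. Fix $|J|=s$, and let $c_{ij}$ be the cosines determined by $a^J$. Comparing $\kappa^J_{ij}=1$ with $\kappa_{ij}^{J\cup\{l\}}=1$ gives

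$$1-c_{il}c_{jl}=\sqrt{(1-c_{il}^2)(1-c_{jl}^2)},$$

and hence $c_{il}=c_{jl}$. So all cosines of $a^J$ are equal.

This property is preserved by inversion, and $(a^J)^{-1}$ is a principal submatrix of $a^{-1}$ of order at least three. Since $J$ is arbitrary, $a^{-1}$ has the property, and so does $a$. Thus $a=D(I+\tau\mathbf 1\mathbf 1^t)D$ with $D$ positive diagonal. Each $a^J$ has this form with the corresponding part of $D$. Now $\kappa^J_{ij}=1$ gives $w_{ij}=D_{ii}D_{jj}$, so $Q=Q_{D,\tau}$, a contradiction.

After renumbering, $\kappa_{12}^{J_0}\ne1$ for some $J_0$ with $|J_0|\in\{s,s+1\}$. Put $r=|J_0|+1$. Then $\binom mr\ge\nu(m)$.

(b) *Monodromy.* Let $\mathcal M$ consist of the triples $(U,X,Z)$, where $U\subset\mathbb C^m$ has dimension $r$, and $X,Z$ are complex symmetric with $\operatorname{range}X\subset U$ and $ZU=0$. This is a vector bundle over the Grassmannian, irreducible of dimension $m(m+1)/2$. Put $\pi(U,X,Z)=QX-Z$. Call a point *regular* if $d\pi$ is invertible there.

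The real points with $X,Z\succeq0$ of ranks $r$ and $m-r$ form an open subset of the real locus. On it $X=\Pi_Q(QX-Z)$, so $\pi$ is injective there and its image has interior.

Let $d=\omega(\Pi_Q)$. We may take $F$ algebraically closed and containing the coefficients of $Q$. Choose $B$ in the image with entries algebraically independent over $F$. Then $F(B,\Pi_Q(B))$ is the function field of $\mathcal M$, and the Galois group of its normal closure over $F(B)$ is the monodromy group of $\pi$ [7]. By the definition of $d$, this group has a subnormal series whose factors are cyclic or sections (quotients of subgroups) of $S_d$. Hence $d\ge p$ whenever an alternating group of degree $p\ge5$ is a section of it.

For $B=\operatorname{diag}(b)$ and each $r$-set $I$ there is a *diagonal point* $p_I$ over $B$. It has $U=\mathbb C^I$, $X=\operatorname{diag}(x)$ with $x_I=a_{II}^{-1}b_I$, and $Z=\operatorname{diag}(z)$. Differentiation shows that $p_I$ is regular exactly when $w_{ij}x_i+z_j\neq0$ for all $i\in I$ and $j\notin I$. These linear forms in $b$ are nonzero, since $b_j$ has coefficient $-1$. So all $p_I$ are regular on a connected dense open set of diagonal matrices.

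Let $\mathcal G$ be the group of permutations of the $r$-sets obtained by lifting, through regular points, paths whose ends lie in this set. Such a path can be closed up and then perturbed off the branch locus. Hence $\mathcal G$ is a section of the monodromy group. It suffices to show that $\mathcal G$ contains the alternating group on the $r$-sets.

(c) *Order two.* Let $m=2$ and $r=1$ for the moment. A diagonal congruence makes $a_{11}=a_{22}=1$, so that $\kappa=w_{12}+a_{12}$. Let $B$ have diagonal $\beta_1,\beta_2$ and off-diagonal entry $t$. Write $X=x(1,\sigma)^t(1,\sigma)$ and $Z=z(\sigma,-1)^t(\sigma,-1)$. Eliminating $x$ and $z$ from $QX-Z=B$ gives $x(1-\sigma^4)=\beta_1-\beta_2\sigma^2$ and

$$t=\frac{\xi\sigma}{1-\sigma^2}+\frac{\eta\sigma}{1+\sigma^2},\qquad \xi=\tfrac{\kappa+1}2(\beta_1-\beta_2),\quad \eta=\tfrac{\kappa-1}2(\beta_1+\beta_2).\tag{3.1}$$

Undoing the congruence rescales $t$; we absorb this factor in $\xi$ and $\eta$. The diagonal points are $\sigma=0$ and $\sigma=\infty$.

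If $\kappa=1$, then (3.1) is a double cover of the $t$-line, branched where $4t^2+\xi^2=0$.

If $\kappa\neq1$ and $\xi\eta\ne0$, it has degree four. With $\zeta=(1+\sigma^2)/(1-\sigma^2)$, its critical points satisfy $\zeta^3=-\eta/\xi$ and $4t^2=\xi^2(\zeta^2-1)^3$. So its critical values are the roots of

$$h=(4t^2+\xi^2-\eta^2)^3+108\,\xi^2\eta^2t^2 .$$

For generic $\xi,\eta$ there are six of them, all simple. The monodromy is then transitive and generated by transpositions, so it is $S_4$.

The polynomial $h$ is irreducible, because it is squarefree and its zero set is parametrized by $(\xi,\sigma)$. Its three partial derivatives have different parities and so are linearly independent. Hence no nonzero translation preserves $h$.

(d) *Exchanges.* Return to general $m$. Let $B=\operatorname{diag}(b)+t\,e_1\circ e_2$, with $b$ generic. If $I$ contains both or neither of $1,2$, then $p_I$ continues as an affine function of $t$.

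Now let $J$ be an $(r-1)$-set that avoids $1,2$, and take $U=\mathbb C^J\oplus(\text{a line in }\mathbb C^{\{1,2\}})$. Eliminating the $X_{ll}$, $l\in J$, leaves the problem in (c), with coefficients $a^J,w_{12}$ and data

$$\beta_i^J=b_i-\sum_{l\in J}\gamma_{il}^Jb_l,\qquad i=1,2.$$

Here $\sum\gamma^J_{il}v_l$ is the projection of $v_i$ on the span of the $v_l$, $l\in J$. Each of these curves in $\mathcal M$ is irreducible and contains a regular point. So only finitely many values of $t$ must be avoided.

Group the sets $J$ into classes by their branch polynomials in $(b,t)$, up to constant factors. In a class with $\kappa=1$, the forms $\xi$ agree up to sign. In a class with $\kappa\ne1$, the polynomials have the same group of translations, $\{\beta_1^J=\beta_2^J=t=0\}$. This forces the forms $\beta_i^J$ to agree, and then the $2\times2$ problems agree too.

Polynomials of different classes are coprime. So for generic $b$ their roots in $t$ are disjoint, and the monodromy along the $t$-line is the direct product over the classes. Thus, for each class, $\mathcal G$ contains the permutation that exchanges $J\cup\{1\}$ with $J\cup\{2\}$ for $J$ in the class and fixes all other $r$-sets.

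The product over all classes is induced by the transposition $(1\,2)$. The argument applies to any two indices, so $\mathcal G$ contains $S_m$.

Consider the class of $J_0$. Let $T$ be the set of $l\in J_0$ with $(\gamma_{1l}^{J_0},\gamma_{2l}^{J_0})\ne0$. Let $O$ be the set of remaining $l>2$ for which $v_l$ is orthogonal to both residual vectors $v_i-\sum\gamma_{ij}^{J_0}v_j$, $i=1,2$. The class then consists of the $J$ with $T\subset J\subset T\cup O$.

(e) *Suppose that some index $l_*>2$ is outside $O$.* If $O=\emptyset$, we have a transposition of two $r$-sets that differ in one element. Its conjugates under $S_m$ generate the symmetric group.

Otherwise we use commutators of controlled permutations, as in the theory of reversible circuits [4]. Write $\rho[\mathcal E]$ for the permutation that acts as $\rho$ on a $\rho$-invariant family $\mathcal E$ and trivially elsewhere. Let

$$\mathcal C=\{I:T\subset I\subset T\cup O\cup\{1,2\}\}.$$

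By conjugation, $\rho[\mathcal C]\in\mathcal G$ for every permutation $\rho$ of $O\cup\{1,2\}$. Fix $l_0\in O$, and let $c$ be a 3-cycle on $\Delta=\{1,2,l_0\}$.

For $l\in O\setminus\Delta$, put $\mathcal C_l=(l_*\,l)\mathcal C$. Then $(1\,2)[\mathcal C_l]\in\mathcal G$. Within $\mathcal C$, membership in $\mathcal C_l$ means $l\in I$ if $l_*\in T$, and $l\notin I$ otherwise.

Suppose that $c[\mathcal E]\in\mathcal G$, where $\mathcal E\subset\mathcal C$ is invariant under the permutations of $\Delta$. Its commutator with $(1\,2)[\mathcal C_l]$ is $c^{\pm1}[\mathcal E\cap\mathcal C_l]$. Hence $c[\mathcal E\setminus\mathcal C_l]\in\mathcal G$ as well.

Doing this for each $l$, we cut $\mathcal E=\mathcal C$ down to the three sets that agree with $J_0\cup\{1\}$ outside $\Delta$. So $\mathcal G$ contains a 3-cycle that moves $J_0\cup\{1\}$ and $J_0\cup\{2\}$. The supports of its conjugates under $S_m$ connect all the $r$-sets. These conjugates therefore generate the alternating group.

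(f) *Suppose that $O=\{3,\dots,m\}$.* Then $a_{1l}=a_{2l}=0$ for $l\in O$. Let $q$ and $Q_O$ be the compressions of $Q$ to the two coordinate blocks. The operator $q$ has $\kappa\ne1$. Fix a generic $b_O$, and take

$$B=\begin{bmatrix}\epsilon^2\beta&\epsilon K\\ \epsilon K^t&\operatorname{diag}(b_O)\end{bmatrix}.$$

For an $r$-set $I$, put $J=I\cap O$. Split a $2\times|O|$ matrix $Y=Y_1+Y_0$ into its columns inside and outside $J$. Seek a solution of the form

$$X=g\operatorname{diag}(\epsilon^2X',X'')g^t,\quad Z=g^{-t}\operatorname{diag}(\epsilon^2Z',Z'')g^{-1},\quad g=\begin{bmatrix}I&\epsilon Y_1\\-\epsilon Y_0^t&I\end{bmatrix}.$$

Here $(X',Z')$ and $(X'',Z'')$, with their subspaces, range over the analogues of $\mathcal M$ for the two blocks, with ranks $r-|J|$ and $|J|$. The number of unknowns is $\dim\mathcal M$.

After division by powers of $\epsilon$, the equations $QX-Z=B$ extend to $\epsilon=0$, where they read

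$$\begin{aligned}
Q_OX''-Z''&=\operatorname{diag}(b_O),\\
\big(w_{il}(Y_1X'')_{il}\big)-Y_0Z''&=K,\\
q(X'+Y_1X''Y_1^t)-Z'-Y_0Z''Y_0^t&=\beta .
\end{aligned}$$

Solve the first equation by its regular diagonal point. The numbers $x_l$ ($l\in J$) and $z_l$ ($l\notin J$) are nonzero. The second equation then gives each column $y_l$ of $Y$ as an invertible linear function of the corresponding column of $K$. The third becomes

$$qX'-Z'=\beta-\delta_J(K),\qquad \delta_J(K)=\sum_{l\in J}x_l\,q(y_ly_l^t)-\sum_{l\notin J}z_l\,y_ly_l^t .$$

The Jacobian is block triangular. It is nonsingular whenever $(X',Z')$ is regular.

With the normalization of (c) and $y=(1,\sigma)^t$,

$$\det q(yy^t)=(1+a_{12}\sigma^2)(a_{12}+\sigma^2)-w_{12}^2\sigma^2 .$$

This vanishes identically only if $\kappa=1$. So the $l$th term of $\delta_J$ can have rank two if $l\in J$, but not if $l\notin J$. Hence we can fix $K$ so that the $\delta_J(K)$, $|J|=r-1$, are distinct. By (c), the corresponding translates of $h$ are pairwise coprime.

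Start from a generic diagonal $\beta$ and the zero off-diagonal block, and move to a generic $\beta$ and this $K$. Describe a loop in $t=\beta_{12}$ that exchanges the continuations of the two diagonal points for $J_0$ and acts trivially for every other $J$. Then return along the first path. When $|J|\ne r-1$, the third equation is linear and has no monodromy.

By the implicit function theorem, these lifts persist through regular points for small $\epsilon\ne0$. Their ends are still the diagonal points. So $\mathcal G$ contains the transposition of $J_0\cup\{1\}$ and $J_0\cup\{2\}$, and we conclude as in (e). ∎

We now remove the sign invariance. The use of a Borsuk–Ulam argument to simplify a polynomial on a subspace goes back to [10].

**THEOREM 3.2.** *If $Q$ is positive definite on $S^k$ and not round, and $k\ge343$, then $\omega(\Pi_Q)\ge\nu(\lfloor k^{1/3}\rfloor-2)$.*

*Proof.* Let $R\succeq0$. As $t\downarrow0$, the matrix $\Pi_Q(B-R/t)$ tends to the minimizer over the psd matrices in $S(\ker R)$. By Lemma 2.1, compression does not increase $\omega$. So it suffices to find a sign invariant compression that is not round and has order at least $\mu-2$, where $\mu=\lfloor k^{1/3}\rfloor$.

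By Lemma 2.2(b), the compression to some 3-dimensional subspace $E$ is not round. Adjoin unknown unit vectors $f_1,\dots,f_{\mu-3}$ to a basis of $E$. Require each $f_j$ to be orthogonal to the other vectors in this list. Require also that

$$\langle u\circ v,Q(u'\circ v')\rangle=0$$

for every quadruple from the list in which some $f_j$ occurs an odd number of times.

Each equation is a section of a nontrivial line bundle on $(\mathbb{RP}^{k-1})^{\mu-3}$. At most $\mu^2(\mu+1)/2+\mu-1<k$ of the equations are odd in a given $f_j$. The top Stiefel–Whitney class of their sum is thus a product of nonzero linear forms over $\mathbb F_2$, of degree less than $k$ in each generator $t_j$. It is nonzero modulo the $t_j^k$, so the equations have a solution [11].

Let $E'$ be the span of the $f_j$. For $0\ne e\in E$, the compression to $\mathbb Re\oplus E'$ is sign invariant. If one of these is not round, we are done.

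Otherwise they equal $Q_{W_e,\tau}$. By Lemma 2.2(a), $W_e$ is diagonal, and $\tau$ and $W_e|_{E'}$ do not depend on $e$. The identity

$$\langle e\circ f_1,Q(e\circ f_1)\rangle=2W_e(e,e)W_e(f_1,f_1)$$

shows that $e\mapsto W_e(e,e)$ is a quadratic form. So the $W_e$ are restrictions of one $W\succ0$ on $E\oplus E'$.

By polarization and the sign symmetry, the quadratic form of $Q-Q_{W,\tau}$ depends only on the $E$ block. It is nonzero and vanishes on matrices of rank one. Hence on some plane $E_0\subset E$ it is a nonzero multiple of the determinant.

In a $W$-orthonormal basis of $E_0$, the compression of $Q$ to $E_0\oplus E'$ is therefore sign invariant. If it were round, Lemma 2.2(a), applied to the subspaces $\mathbb Re\oplus E'$, would make it equal to $Q_{W,\tau}$. So it is not round. ∎

## 4. PAIRED SEMIDEFINITE PROGRAMS

We return to (P). Call a flag $U\subset V$ *admissible* if $\dim U=r_-$, $\dim V=r_+$, and (2.3) holds. For $k\ge0$ these flags form a dense open set. Put $G=V\cap U^\perp$ and $H=V^\perp$, so that $\dim G=k$.

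Given $M\succ0$ on $U$ and $N\succ0$ on $H$, define an operator on $S(G)$ by

$$\begin{aligned}\langle Y,Q^{M,N}Y\rangle=\min\{&\langle X,\mathcal QX\rangle+2\operatorname{tr}(X_{HU}^tNX_{HU}M):\\ &\mathcal AX=0,\ X_{GG}=Y,\ X_{HG}=0,\ X_{HH}=0\}.\end{aligned}\tag{4.1}$$

The second term is the usual curvature term of the psd cone [3].

**LEMMA 4.1.** *The operator $Q^{M,N}$ is positive definite, and $\omega(\Pi_{Q^{M,N}})\le\omega(\mathrm P)$.*

*Proof.* The optimality conditions of (4.1) are

$$\begin{gathered}(X,Z)\in\mathcal L,\quad X_{GG}=Y,\quad X_{HG}=0,\quad X_{HH}=0,\\ Z_{UU}=0,\quad Z_{GU}=0,\quad Z_{HU}=-NX_{HU}M.\end{gathered}\tag{4.2}$$

This is a square linear system on $\mathcal L$. For any solution, $\langle Y,Z_{GG}\rangle$ equals the objective in (4.1). If this value is zero, then $X_{HU}=Z_{HU}=0$ and $\langle X,Z\rangle=0$, so $X=Z=0$ by (2.3). Thus (4.2) is uniquely solvable, $Q^{M,N}Y=Z_{GG}$, and $Q^{M,N}\succ0$.

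Take data corresponding to $X_0=\operatorname{diag}(M^{-1},0,0)$ and $Z_0=\operatorname{diag}(0,0,N)$. Replace $C$ by $C-B$, where $B\in S(G)$ is small. Seek a solution

$$X=g\operatorname{diag}(X_1,Y,0)g^t,\qquad Z=g^{-t}\operatorname{diag}(0,R,Z_3)g^{-1},$$

with $g$ unit lower block triangular.

Regard the first condition in (2.1) as an equation for $X_1,Z_3,g,R$, with parameters $Y$ and $B$. Its linearization is (4.2). The implicit function theorem gives

$$R(Y,B)=Q^{M,N}Y-B+O(\|Y\|^2+\|B\|^2).$$

For a small fixed $c>0$, the map $Y\mapsto(Y-cR(Y,B))_+$ is a contraction near $0$. Its fixed point is $O(\|B\|)$ and satisfies $Y,R\succeq0$ and $YR=0$. It therefore yields a solution of (2.1).

Let $(X',Z')$ be another solution. Then

$$0\le\langle X-X',Z-Z'\rangle=-\langle X,Z'\rangle-\langle X',Z\rangle\le0.$$

Hence $X-X'\in S(gV)$ and $Z-Z'\in S((gU)^\perp)$. Both vanish, because the flag $gU\subset gV$ is still admissible.

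Finally, replace $B$ by $tB$. The fixed point equation shows that $X_{GG}/t\to\Pi_{Q^{M,N}}(B)$. Now apply Lemma 2.1. ∎

**REMARK 4.1.** If $r_-\le r\le r_+$, a generic $U=V$ of dimension $r$ satisfies (2.3). The same proof, with $G=\{0\}$, gives unique solutions of rank $r$ for an open set of data.

Conversely, the complementary pair varies in a set of dimension less than $n(n+1)/2$ unless the ranks add up to $n$. By Sard's theorem, an open set of data with solutions of rank $r$ contains a point at which the manifold of pairs of ranks $(r,n-r)$ is transversal to $\mathcal L$. Its tangent space contains $S(U)\times S(U^\perp)$, where $U=\operatorname{range}X$. So (2.3) holds with $V=U$.

The next theorem recovers the whole program from its local models.

**THEOREM 4.1.** *Let $k\ge5$. If $Q^{M,N}$ is round for every admissible flag and all $M,N\succ0$, then* (P) *is spectral.*

*Proof.* (a) *For a fixed flag, the matrix $W$ of $Q^{M,N}$ is independent of $M,N$ up to a scalar.*

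Replace $M$ by $M+tM'$, where $M'\succeq0$. Write the objective of (4.1) as $q_0+tq_1$. For $Y=uu^t\ne0$, the minimum $h_u(t)$ is a rational function of $t$.

The form $q_0$ is positive definite on the subspace defined by the homogeneous constraints, and $q_1$ is psd. So for $\operatorname{Im}t>0$ there is a unique complex stationary point $X$. Since $X-\bar X$ is a feasible direction,

$$h_u(t)=q_0(X,\bar X)+tq_1(X,\bar X).$$

Hence $0\le\arg h_u(t)<\pi$. It follows that $h_u/h_v$ is never negative in the upper half plane.

For $t\ge0$, roundness gives

$$h_{v+\sigma u}(t)/h_v(t)=(1+p(t)\sigma+\rho(t)\sigma^2)^2,\qquad \rho(t)=u^tW_tu/v^tW_tv .$$

Comparing coefficients of $\sigma$ shows that $p$ and $\rho$ are real rational functions and that $\rho^2=h_u/h_v$. A nonconstant real rational function takes a nonzero purely imaginary value in the upper half plane. So $\rho$ is constant.

Any two positive definite matrices have a common upper bound, and the same argument applies to $N$. This proves (a). Fix $W$, and call $Y$ *traceless* if $\operatorname{tr}(WY)=0$. On such matrices,

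$$Q^{M,N}Y=\alpha(M,N)\,WYW.$$

(b) *The scalar $\alpha$ is constant.*

Number the entries of $X_{HU}$ column by column as $T_1,\dots,T_\ell$. For $0\le p\le\ell$, we can choose diagonal $M,N$ that give $T_i^2$ the weight $\epsilon^{\,i-p-1/2}$ in (4.1).

As $\epsilon\downarrow0$, the minimum tends to the minimum of $\langle X,\mathcal QX\rangle$ under the additional constraints $T_1=\dots=T_p=0$. This limit may be $+\infty$. For the upper bound, use a fixed minimizer of the constrained problem. For the lower bound, drop the small weights and minimize over everything except $T_1,\dots,T_p$. What remains is a convex quadratic on an affine space plus a penalty tending to infinity.

On traceless $Y$ the limit is therefore $\alpha_p\operatorname{tr}(WYWY)$, with $\alpha_p\in[0,\infty]$. Also $\alpha_0\le\alpha(M,N)\le\alpha_\ell$ for all $M,N$.

If $\alpha_p$ is finite, we can choose the minimizers linearly in $Y$. Then $T_{p+1}=0$ for some nonzero traceless $Y$, and so $\alpha_{p+1}=\alpha_p$. By induction $\alpha_0=\alpha_\ell$.

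Scale $W$ so that $\alpha=1$. For traceless $Y$, the unique minimizer in (4.1) must now have $X_{HU}=0$. By (4.2), there is a pair

$$(X,Z)\in\mathcal L,\quad X\in S(V),\quad Z\in S(U^\perp),\quad X_{GG}=Y,\quad Z_{GG}=WYW.\tag{4.3}$$

(c) *These pairs depend on $Y$ by congruence.*

Fix $V$. For $R\in S(V)$, let $\Sigma R$ minimize $\frac12\langle X,\mathcal QX\rangle-\langle R,X\rangle$ over $S(V)\cap\ker\mathcal A$. By (2.3) this defines a psd operator $\Sigma$. In (4.3) we have $X=\Sigma(WYW)$.

Thus the compression of $\Sigma$ to $G$ sends $WYW$ to $Y$ for every traceless $Y$. Being self-adjoint and psd, it equals $Q_{W^{-1},\tau}$ with $\tau\ge-1/k$.

This holds for a dense set of subspaces $G\subset V$, since $U$ may vary. By Lemma 2.2(b), $\Sigma=Q_{\widehat W,\tau}$, where $\widehat W_{GG}=W^{-1}$. Hence $X=\widehat WWYW\widehat W$.

Interchanging $X$ and $Z$ gives the corresponding statement for $Z$. Choose a $W$-orthonormal basis of $G$. We obtain $n\times k$ matrices $E,F$ with

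$$\begin{gathered}\operatorname{range}E\subset V,\qquad \operatorname{range}F\subset U^\perp,\qquad E^tF=I,\\ (EYE^t,FYF^t)\in\mathcal L\quad\text{whenever }\operatorname{tr}Y=0.\end{gathered}\tag{4.4}$$

(d) *The congruences fit together.*

By semialgebraic selection, we can choose $E,F$ as $C^1$ functions on a small open set of flags. For two of these flags, (2.2) and Lemma 2.2(c) give $E^tF'=\pm F^tE'$. Both sides are close to $I$, so the sign is plus.

Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be the span of all the subspaces $\Gamma_{U,V}=\{(Ey,Fy):y\in\mathbb R^k\}$. We have shown that

$$\big[(u,u^*),(v,v^*)\big]=u^tv^*$$

is a symmetric form on $\Gamma$. Thus $\Gamma$ is isotropic for the standard symplectic form, and $\dim\Gamma\le n$.

Move the flag by $e^{tA}$ and differentiate (4.4). The columns of $(\dot E,\dot F)$ lie in $\Gamma$, and

$$\dot E\equiv AE\pmod V,\qquad \dot F\equiv-A^tF\pmod{U^\perp}.$$

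Since $\operatorname{range}E\cap U=\{0\}$, the matrix $A$ can be prescribed independently on these two subspaces. So the two right-hand sides are arbitrary. In particular, the natural map

$$\Gamma\longrightarrow(\mathbb R^n/V)\times(\mathbb R^n/U^\perp)$$

is onto. Its target has dimension $n-k$, and its kernel contains $\Gamma_{U,V}$.

Hence $\dim\Gamma=n$ and the kernel equals $\Gamma_{U,V}$. Moreover, $(U,V)\mapsto\Gamma_{U,V}$ is a submersion into the Grassmannian of $\Gamma$. These subspaces therefore fill an open set.

(e) *Conclusion.*

For $\gamma=(u,u^*)\in\Gamma$, let $\theta(\gamma)$ be the class of $(uu^t,u^*u^{*t})$ modulo $\mathcal L$. By (4.4),

$$[\gamma',\gamma']\,\theta(\gamma)=[\gamma,\gamma]\,\theta(\gamma')$$

whenever $\gamma,\gamma'$ lie in a common $\Gamma_{U,V}$. Such pairs fill an open set, so the identity holds on $\Gamma\times\Gamma$. Thus $\theta(\gamma)$ is $[\gamma,\gamma]$ times a fixed vector. Polarization gives

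$$(u\circ v,\ u^*\circ v^*)\in\mathcal L\quad\text{if }(u,u^*),(v,v^*)\in\Gamma\text{ and }u^tv^*=0.\tag{4.5}$$

Since $\Gamma$ is isotropic of dimension $n$, a change of basis brings it to the form

$$\Gamma=\{((u_1,u_2,0),(0,Du_2,u_3))\},$$

where $D$ is diagonal with entries $\pm1$. At least $k$ of these entries are $+1$. If one were $-1$, then (4.5) would give a pair $(Y,-Y)\in\mathcal L$ with $Y\ne0$, contrary to (2.2). So $D=I$, and the pairs (4.5) span the pairs (2.4). ∎

*Proof of Theorem 2.1.* (b): Suppose that the first inequality in (2.5) fails. By Lemma 4.1 and Theorem 3.2, every $Q^{M,N}$ is round. By Theorem 4.1, (P) is spectral. The second inequality follows from the bound on $\nu$.

(a): By (2.2) and (2.4), the data determine $X_{33},X_{32},Z_{11},Z_{12}$ linearly. They also determine a matrix $R$ such that $X_{22}-Z_{22}=R+sI$ for some scalar $s$. The remaining linear equations in (2.1) involve only $X_{31},Z_{31},\operatorname{tr}X_{22}$, and $\operatorname{tr}Z_{22}$.

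Suppose that the solution is unique. A null vector $v$ of $X_{33}$ would allow us to add $vv^t$ to $Z_{33}$. So $X_{33}\succ0$, and likewise $Z_{11}\succ0$.

A unit upper block triangular change of basis, rational in the data, makes $X_{32}=0$ and $Z_{12}=0$. It preserves (2.4). The semidefiniteness and complementarity conditions are now equivalent to

$$\begin{gathered}X_{12}=0,\qquad Z_{32}=0,\qquad X_{31}Z_{11}+X_{33}Z_{31}=0,\\ X_{11}=X_{13}X_{33}^{-1}X_{31},\qquad Z_{33}=Z_{31}Z_{11}^{-1}Z_{13},\\ X_{22}=(R+sI)_+,\qquad Z_{22}=(-R-sI)_+ .\end{gathered}$$

Once the eigenvalues of $R$ are known, the equations for $s$ and $X_{31}$ are piecewise linear. Their solution is the only point of a polyhedron defined over the resulting field, so it lies in that field. ∎

**COROLLARY 4.1.** *If $\mathcal Q=0$ and $k\ge343$, then* (2.5) *holds. For the max-cut relaxation*

$$\min\{\langle C,X\rangle:\operatorname{diag}X=\mathbf 1,\ X\succeq0\},$$

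*with input $C$, the order needed is at least $2^{cn^{1/6}}$ for some $c>0$ and all large $n$.*

*Proof.* If $\mathcal Q=0$, then $\langle X,Z\rangle=0$ on $\mathcal L$. So (2.4) is possible only with a middle block of order at most one, and then $k\le1$.

For the constraints $\operatorname{diag}X=b$ we have $r_-=1$ and $r_+=\max\{r:r(r+1)/2\le n\}$. Hence $k\ge\sqrt{2n}-3$. Uniqueness in (2.1) forces $b>0$, and a diagonal congruence then reduces $b$ to $\mathbf 1$. ∎

**COROLLARY 4.2.** *Consider the nearest psd matrix in the Frobenius norm subject to $\mathcal AX=b$, with $b$ part of the input. Suppose that $k\ge343$; this holds if there are at most $n-343$ equations. If the equations amount to prescribing $Xv$ for all $v$ in a subspace, and possibly $\operatorname{tr}X$, then order $n$ suffices. Otherwise* (2.5) *holds.*

*Proof.* Here $\mathcal Q=I$ and $r_+=n$. Enlarging $U$ by one suitable vector lowers the dimension of a nonzero intersection in (2.3). So $r_-$ is at most the number of equations.

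The systems described are spectral. Conversely, in a spectral program with $\mathcal Q=I$ the first block is empty. Thus, for some subspace $G$ and some $W\succ0$ on it,

$$\{Y\in S(G):\operatorname{tr}(WY)=0\}\subset\ker\mathcal A\subset S(G).$$

On the first of these spaces, $\operatorname{tr}(YY')=\operatorname{tr}(WYWY')$. Lemma 2.2(c), applied in a $W$-orthonormal basis, gives $W=I$. ∎

## 5. A BEST APPROXIMATION PROBLEM

**PROBLEM** [15]. Fix subspaces $L_1,L_2,L_3$. For each $B\in S^n$, minimize $\|A-B\|$ over the symmetric $A$ whose quadratic form is nonpositive on $L_1$, nonnegative on $L_2$, and zero on $L_3$.

The formula (5.1) of [15] needs additional hypotheses. Take $L_1=\{0\}$, $L_2=\mathbb R(1,0)^t$, $L_3=\mathbb R(1,1)^t$, and $B=\operatorname{diag}(1,-1)$. Then $B$ is feasible, but the formula returns $0$. We now determine when a formula of this kind can be restored.

Let the columns of $E_i$ be an orthonormal basis of $L_i$, and put $P_i=E_iE_i^t$. Define $\mathcal RX=X-P_3XP_3$, and $C_i=E_i^tP_3E_i$ for $i=1,2$.

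**THEOREM 5.1.** *Suppose that the $L_i$ meet pairwise in $\{0\}$ and that $m=\min(\dim L_1,\dim L_2)\ge5$. If*

$$C_1=c_1I,\qquad C_2=c_2I,\qquad P_1P_2=\pm P_1P_3P_2,\tag{5.1}$$

*then the solution is*

$$A=\mathcal R\left(B-\frac{(P_1(\mathcal RB)P_1)_+}{1-c_1^2}+\frac{(-P_2(\mathcal RB)P_2)_+}{1-c_2^2}\right).$$

*Otherwise the map $B\mapsto A$ has no closed form of order less than $\nu(m)$.*

*Proof.* The sum of the $S(L_i)$ is direct. Indeed, if $X_i\in S(L_i)$, then the range of $X_1+X_2$ is the sum of the two ranges, and this lies in $L_3$ only if both are zero.

The polar of the feasible cone is therefore

$$\{E_1XE_1^t-E_2YE_2^t:X,Y\succeq0\}+S(L_3),$$

and $B-A$ is the projection of $B$ on it. Hence $A=\mathcal R(B-E_1XE_1^t+E_2YE_2^t)$, where $X,Y\succeq0$ minimize the strictly convex function

$$\tfrac12q_1(X)+\tfrac12q_2(Y)-\langle X,K_1YK_1^t-K_2YK_2^t\rangle-\langle B_1,X\rangle-\langle B_2,Y\rangle.$$

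Here

$$\begin{gathered}q_i(X)=\|X\|^2-\operatorname{tr}(C_iXC_iX),\qquad K_1=E_1^tE_2,\qquad K_2=E_1^tP_3E_2,\\ B_1=E_1^t(\mathcal RB)E_1,\qquad B_2=-E_2^t(\mathcal RB)E_2.\end{gathered}$$

By directness, $(B_1,B_2)$ is arbitrary and $(X,Y)$ is a linear function of $B-A$. Under (5.1) the problem separates, and the formula follows.

Suppose that $C_1$ is not scalar, with eigenvalues $\lambda_i\in[0,1)$. Taking $B_2=-I/t$ and $t\downarrow0$ leaves the problem for $q_1$ alone. In an eigenbasis of $C_1$ this form is sign invariant, with

$$\kappa_{ij}^\emptyset=\frac{1-\lambda_i\lambda_j}{\sqrt{(1-\lambda_i^2)(1-\lambda_j^2)}}\ne1\qquad\text{for }\lambda_i\ne\lambda_j .$$

Lemma 2.1 and Theorem 3.1 give the bound. The case of $C_2$ is the same.

Finally, suppose that both are scalar and $K_1\ne\pm K_2$. Put $\alpha_i=1-c_i^2$. Choose a unit vector $u$ with $K_1u\neq\pm K_2u$. Then

$$D=K_1uu^tK_1^t-K_2uu^tK_2^t$$

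has rank one or two. Replace $B_1$ by $B_1-\lambda D$, take $B_2=\lambda\alpha_2uu^t-(I-uu^t)/t$, and let $t\downarrow0$. This restricts $Y$ to the ray through $uu^t$.

For a large integer $\lambda$, the constraint $Y\succeq0$ on this ray is inactive. Eliminating $Y$ leaves the form

$$\alpha_1\|X\|^2-\langle D,X\rangle^2/\alpha_2,$$

with linear term $B_1$. It is sign invariant in an eigenbasis of $D$, and $\kappa^\emptyset_{ij}>1$ when $D_{ii}\ne0=D_{jj}$. Lemma 2.1 and Theorem 3.1 apply again. ∎

**REMARK 5.1.** If $L_3=\{0\}$, then (5.1) says that $L_1\perp L_2$. Under the hypotheses of the theorem, any departure from orthogonality therefore requires eigenvalue problems of order exponential in $m$.

## 6. CONCLUDING REMARKS

Some hypothesis on the rank spread is necessary in Theorem 2.1(b). Let $\mathcal Q=0$, and prescribe two complementary diagonal blocks of $X$, each of order at least two. This program is not spectral, yet it is solved by matrix square roots and a singular value decomposition; compare [14]. It has $k=0$. We have not classified the programs with small spread.

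The cube root in (2.5) and the constant $343$ enter only through Theorem 3.2, and we do not claim that they are sharp. Theorem 4.1 needs only $k\ge5$, so any improvement for the local model carries over to every program. Our bounds concern exact solution and place no restriction on iterative approximation.
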